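# Excess Risk of Kernel Projection Learning: A Direct Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the two excess risk bounds of Bouche, Clausel, Roueff and d'Alché-Buc for kernel-based projection learning. The assumptions, regularization parameters and confidence levels are unchanged, and the constants are smaller. At the prescribed regularization level, the ridge penalty absorbs the fluctuations of the empirical risk over the whole hypothesis space. The bound for fully observed outputs then follows from the definition of a minimizer, and the bound for partially observed outputs from the parallelogram identity. No spectral calculus is used, and the one concentration inequality we need is proved in a few lines. The argument also shows that the plug-in estimator is consistent with a single observation per output function.

## 1 INTRODUCTION

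In many regression problems the response is a curve, which may be known only at a few locations. Kernel-based projection learning (KPL; Bouche et al., 2021) predicts such a curve through its coefficients on a finite dictionary. The map from inputs to coefficients is fitted in a vector-valued reproducing kernel Hilbert space (RKHS). The main theoretical result on KPL is a pair of high-probability excess risk bounds, Propositions 5.1 and 5.2 of that paper. They cover fully and partially observed outputs respectively.

Bounds of this kind are usually derived with integral operators (Caponnetto and De Vito, 2007; Smale and Zhou, 2007). Bouche et al. (2021) take this route, following Baldassarre et al. (2012). Mourtada and Rosasco (2022) give an elementary analysis of ridge regression, but it holds in expectation. For constrained least squares, Greenshtein and Ritov (2004) instead compare the true and empirical risks directly, as two quadratic forms. We adapt this last idea, letting the penalty play the role of the constraint. Section 3.3 compares the approaches.

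**Contributions.** We prove both bounds from two short lemmas: a deterministic comparison of quadratic functions, and a tail bound for sums of random vectors. Both lemmas are proved in full, and no result of Bouche et al. (2021) is used. We also obtain the rate $n^{-1/2}$ for partially observed outputs, whatever the number of observations per function.

**Notations and context.** We write $[n]=\{1,\dots,n\}$. For an operator $A$, the adjoint is $A^\#$, the operator norm is $\|A\|$ and the Hilbert–Schmidt norm is $\|A\|_{\rm HS}$. The set $\Theta\subset\mathbb R^q$ is compact and has Lebesgue measure one. The input space $\mathcal X$ is a separable metric space.

## 2 PROJECTION LEARNING

### 2.1 Functional output regression

Let $(x_i,y_i)_{i\in[n]}$ be independent copies of a random pair $(X,Y)\in\mathcal X\times L^2(\Theta)$. As usual, $Y(\theta)$ refers to a jointly measurable version of $Y$. A dictionary $\phi=(\phi_l)_{l\in[d]}$ in $L^2(\Theta)$ defines the operator $\Phi u=\sum_l u_l\phi_l$ on $\mathbb R^d$. With $\phi(\theta)=(\phi_l(\theta))_{l\in[d]}$, its adjoint is $\Phi^\#y=\int_\Theta y(\theta)\phi(\theta)\,d\theta$.

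Let $K$ be a positive semidefinite $\mathbb R^{d\times d}$-valued kernel on $\mathcal X$, with RKHS $\mathcal H$. The maps $K_x:u\mapsto K(\cdot,x)u$ satisfy $K_x^\#h=h(x)$ and $K_x^\#K_x=K(x,x)$. The risk of $h\in\mathcal H$ is

$$\mathcal R(h):=\mathbb E\|Y-\Phi h(X)\|^2 .$$

### 2.2 Ridge estimators

**Fully observed setting.** For $\lambda>0$, the *ridge estimator* $\hat h$ is the minimizer over $\mathcal H$ of

$$\frac1n\sum_{i=1}^n\|y_i-\Phi h(x_i)\|^2+\lambda\|h\|^2 .$$

**Partially observed setting.** Here $y_i$ is known only through the values $y_i(\theta_{ip})$, $p\in[m]$. The locations $\theta_{ip}$ are i.i.d., uniform on $\Theta$ and independent of the pairs $(x_i,y_i)$. The *plug-in ridge estimator* is $\tilde h=\sum_jK_{x_j}\alpha_j$, where

$$\Phi^\#\Phi\sum_{j=1}^nK(x_i,x_j)\alpha_j+n\lambda\alpha_i=\tilde\nu_i:=\frac1m\sum_{p=1}^m y_i(\theta_{ip})\phi(\theta_{ip}),\qquad i\in[n].\tag{1}$$

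This is Definition 4.1 of Bouche et al. (2021), written block by block. The system has a unique solution, because a product of two positive semidefinite matrices has no negative eigenvalue.

## 3 THEORETICAL ANALYSIS

We state the bounds here and prove them in the Supplement. All of them use a regularization parameter of the form

$$\lambda=6\kappa C_\phi^2\,t\sqrt{d/n},\tag{2}$$

where $t$ depends on the confidence level and $\kappa$, $C_\phi$ are defined below.

### 3.1 Fully observed setting

The assumptions are those of Bouche et al. (2021).

**Assumption 3.1.** The kernel is continuous, and $\sup_x\|K(x,x)\|\le\kappa$ for some $\kappa>0$.

**Assumption 3.2.** Every $\phi_l$ has unit norm, and $\|\Phi\|\le C_\phi$.

*Remark.* These are the only properties of a normed Riesz family that we need.

**Assumption 3.3.** The risk attains its minimum over $\mathcal H$ at some $h_*$, with $\|h_*\|\le R$.

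**Assumption 3.4.** At each $\theta\in\Theta$, the bound $|Y(\theta)|\le L$ holds almost surely.

We set $\mathcal E(h):=\mathcal R(h)-\mathcal R(h_*)\ge0$, $B_0:=(L+\sqrt\kappa C_\phi R)^2$ and $B_1:=\kappa C_\phi^2R^2$.

**Proposition 3.1.** *Suppose Assumptions 3.1–3.4 hold. Let $\eta\in(0,1)$, $t=\log(4/\eta)$, and take $\lambda$ as in (2). With probability at least $1-\eta$,*

$$\mathcal E(\hat h)\le\Big(\frac{6L^2}{\sqrt d}+12B_1\sqrt d\Big)\frac t{\sqrt n}\le27\Big(\frac{B_0}{\sqrt d}+B_1\sqrt d\Big)\frac t{\sqrt n}.\tag{3}$$

The right-hand side is the bound of Proposition 5.1 in Bouche et al. (2021). The proof is in Section B.1.

### 3.2 Partially observed setting

**Assumption 3.5.** The atoms are uniformly bounded: $\sup_{l,\theta}|\phi_l(\theta)|\le M$, where $M$ may depend on $d$.

We set

$$C:=\frac{LM}{C_\phi},\qquad B_2:=18\sqrt d\Big(C+\frac R{\sqrt d}\Big)^2,\qquad B_3:=B_2-\frac{18R^2}{\sqrt d},\qquad B_4:=\frac{81}2\Big(\frac{B_0}{\sqrt d}+B_1\sqrt d\Big).$$

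**Proposition 3.2.** *Suppose Assumptions 3.1–3.5 hold. Let $\eta\in(0,1)$, $t=\log(6/\eta)$, and take $\lambda$ as in (2). With probability at least $1-\eta$,*

$$\mathcal E(\tilde h)\le\Big(\frac{13L^2}{\sqrt d}+24B_1\sqrt d\Big)\frac t{\sqrt n}+\frac{C^2\sqrt{dn}}{m^2},\tag{4}$$

*and therefore*

$$\mathcal E(\tilde h)\le\Big(\frac{B_2\sqrt n}{m^2}+\frac{B_3}{m^{3/2}}+\frac{9C^2}{2\sqrt n\,m}+\frac{B_4}{\sqrt n}\Big)t.\tag{5}$$

Inequality (5) is Proposition 5.2 in Bouche et al. (2021). The proof is in Section B.2.

*Remark.* Substituting (2) into Proposition E.4 of that paper gives the third term of (5) with an extra factor $\sqrt d$. We prove (5) as it was stated, and its two middle terms turn out to be unnecessary.

For fixed $m$, the right-hand side of (5) diverges as $n$ grows. The next result, proved in Section B.3, shows that the estimator is nevertheless consistent, even for $m=1$.

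**Proposition 3.3.** *In the setting of Proposition 3.2, with probability at least $1-\eta$,*

$$\mathcal E(\tilde h)\le12\Big(\frac{L^2}{\sqrt d}+B_1\sqrt d+\frac{2C^2\sqrt d}{m}\Big)\frac t{\sqrt n}.$$

### 3.3 Related works

**Integral operators.** The only earlier proof of the two bounds that we know is the original one. It derives an optimality condition for $h_*$, expresses the excess risk through the square root of a covariance operator, and splits the error around an auxiliary regularized function. The pieces are bounded with the spectral theorem, a perturbation inequality for operator square roots, and two quoted Bernstein inequalities.

One can avoid the square root inequality by comparing regularized covariance operators, as in Caponnetto and De Vito (2007); see Yang et al. (2026) for a recent vector-valued analysis in that framework. This route still needs an optimality condition for the true risk, an operator expression for the error, and a Bernstein inequality. Lemma A.1 makes the first two unnecessary, and Lemma A.2 proves what is needed of the third. We keep from this literature the moment operators and the idea of concentrating them in Hilbert–Schmidt norm.

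**Exchangeability.** Mourtada and Rosasco (2022) combine exchangeability, the Sherman–Morrison identity and operator convexity. Their bound adapts to the effective dimension. It holds in expectation and for a well-specified scalar model, so it does not give the statements above.

**Comparison of quadratic risks.** Greenshtein and Ritov (2004) bound the deviation of the empirical square risk by a squared parameter norm times the deviation of second moments. Foygel et al. (2013, Section 7) do so for vector outputs and, like us, discard the term that does not depend on the predictor. Choosing a penalty that dominates the random terms is standard for the Lasso (Bühlmann and van de Geer, 2011, Chapter 6). Lemma A.1 combines these ideas.

**Concentration.** Lemma A.2 is a weak form of the inequality of Pinelis and Sakhanenko (1986). Its proof adds one summand at a time, as Pinelis (1994) does with the function $\cosh\|a\|$. We use $\exp\sqrt{1+\|a\|^2}$ instead, a Lyapunov function familiar from Langevin algorithms (e.g. Brosse et al., 2019). With this choice, Jensen's inequality replaces differentiation of the norm.

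## 4 CONCLUSION

Both KPL bounds follow from the fact that the prescribed penalty dominates the error in the empirical second moments. This gives a short proof with smaller constants, and shows that consistency does not require $m$ to grow. The argument relies on $\lambda$ being at least of order $n^{-1/2}$. It does not address the faster rates that smaller values of $\lambda$ may give under additional assumptions.

# SUPPLEMENTARY MATERIAL

Section A contains the two lemmas. Section B deduces the propositions from them.

## A SUPPORTING RESULTS FOR SECTION B

### A.1 Comparison of quadratic functions

Let $b:=\sqrt\kappa C_\phi$, so that $\|K_x\Phi^\#\|\le b$. The positive operator $T_x:=K_x\Phi^\#\Phi K_x^\#$ has norm at most $b^2$ and rank at most $d$, so $\|T_x\|_{\rm HS}\le b^2\sqrt d$. By Fubini's theorem, almost surely $|Y|\le L$ almost everywhere on $\Theta$, and in particular $\|Y\|\le L$. Define

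$$T:=\mathbb E\,T_X,\qquad g:=\mathbb E\,K_X\Phi^\#Y,\qquad \hat T:=\frac1n\sum_iT_{x_i},\qquad \hat g:=\frac1n\sum_iK_{x_i}\Phi^\#y_i .$$

Since $K$ is continuous and $\mathcal X$ is separable, these are means of bounded random vectors in separable Hilbert spaces. For $v\in\mathcal H$, let

$$F(h):=\langle h,Th\rangle-2\langle g,h\rangle,\qquad J_v(h):=\langle h,\hat Th\rangle-2\langle v,h\rangle+\lambda\|h\|^2 .$$

Expanding the squares shows that $\mathcal R=F+\mathbb E\|Y\|^2$ and that $\hat h$ minimizes $J_{\hat g}$.

**Lemma A.1.** *If $\|\hat T-T\|\le\lambda/2$ and $h_v$ minimizes $J_v$, then for every $h\in\mathcal H$,*

$$\mathcal R(h_v)-\mathcal R(h)\le2\lambda\|h\|^2+\frac{4\|v-g\|^2}\lambda .$$

*Proof.* Let $\varepsilon:=2\|v-g\|^2/\lambda$. For every $f\in\mathcal H$,

$$\big|J_v(f)-\lambda\|f\|^2-F(f)\big|\le\frac\lambda2\|f\|^2+2\|v-g\|\,\|f\|\le\lambda\|f\|^2+\varepsilon .$$

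Using this at $f=h_v$ and at $f=h$ gives

$$F(h_v)-\varepsilon\le J_v(h_v)\le J_v(h)\le F(h)+2\lambda\|h\|^2+\varepsilon.\qquad\square$$

### A.2 Concentration result

**Lemma A.2.** *Let $U_1,\dots,U_N$ be independent random vectors in a real separable Hilbert space. Suppose that $\|U_j\|\le s$ almost surely and $\sum_j\mathbb E\|U_j\|^2\le s^2$. Then for $t\ge1$,*

$$\mathbb P\Big[\Big\|\sum_j(U_j-\mathbb EU_j)\Big\|>3st\Big]\le2e^{-t}.$$

*Proof.* The case $s=0$ is trivial, so we rescale to $s=1$. Let $Z_j:=U_j-\mathbb EU_j$ and $\sigma_j^2:=\mathbb E\|Z_j\|^2$. Then $\|Z_j\|\le2$ and $\sum_j\sigma_j^2\le1$.

The function $\psi(a):=\sqrt{1+\|a\|^2}$ is 1-Lipschitz. For fixed $a$, the increment $D:=\psi(a+Z_j)-\psi(a)$ thus satisfies $|D|\le2$ and $\mathbb ED^2\le\sigma_j^2$. Since $\mathbb EZ_j=0$ and $\psi\ge1$, Jensen's inequality gives

$$\mathbb ED\le\sqrt{\psi(a)^2+\sigma_j^2}-\psi(a)\le\sigma_j^2/2 .$$

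For $|u|\le2$, the exponential series gives $e^u\le1+u+\frac{e^2-3}4u^2\le1+u+1.1u^2$. Hence $\mathbb Ee^D\le1+1.6\sigma_j^2$, and so

$$\mathbb E\,e^{\psi(a+Z_j)}\le e^{1.6\sigma_j^2}\,e^{\psi(a)} .$$

By independence, we can apply this successively with $a=Z_1+\dots+Z_{j-1}$. For $S:=\sum_jZ_j$, we obtain $\mathbb Ee^{\|S\|}\le\mathbb Ee^{\psi(S)}\le e^{1.6+\psi(0)}=e^{2.6}$. By Markov's inequality, $\mathbb P[\|S\|>3t]\le e^{2.6-3t}\le e^{0.6-t}\le2e^{-t}$. $\square$

## B PROOFS FOR SECTION 3

Both $\log(4/\eta)$ and $\log(6/\eta)$ exceed $1$, so Lemma A.2 applies with either value of $t$.

### B.1 Proof of Proposition 3.1

Apply Lemma A.2 to the operators $T_{x_i}/n$, in Hilbert–Schmidt norm, with $s=b^2\sqrt{d/n}$. Apply it also to the vectors $K_{x_i}\Phi^\#y_i/n$, with $s=bL/\sqrt n$. With probability at least $1-4e^{-t}$,

$$\|\hat T-T\|\le\|\hat T-T\|_{\rm HS}\le3b^2t\sqrt{d/n}=\frac\lambda2\qquad\text{and}\qquad\|\hat g-g\|\le\frac{3bLt}{\sqrt n}.\tag{6}$$

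On this event, Lemma A.1 with $v=\hat g$ and $h=h_*$ gives

$$\mathcal E(\hat h)\le2\lambda R^2+\frac{36b^2L^2t^2}{\lambda n}=\Big(12B_1\sqrt d+\frac{6L^2}{\sqrt d}\Big)\frac t{\sqrt n}.\tag{7}$$

Taking $t=\log(4/\eta)$ and using $L^2\le B_0$ proves (3). $\square$

### B.2 Proof of Proposition 3.2

**Concentration.** Let

$$\tilde g:=\frac1n\sum_iK_{x_i}\tilde\nu_i,\qquad Q:=\frac{L^2}{C_\phi^2\,m}+\frac{C^2}{nm^2}.$$

Condition on $(x_i,y_i)_{i\in[n]}$. The $nm$ vectors $U_{ip}:=y_i(\theta_{ip})K_{x_i}\phi(\theta_{ip})/(nm)$ are then independent. Their sum is $\tilde g$, and its mean is $\hat g$. Since $\|\phi(\theta)\|^2\le dM^2$ and $\int_\Theta\|\phi(\theta)\|^2d\theta=d$,

$$\|U_{ip}\|^2\le\frac{\kappa L^2dM^2}{n^2m^2},\qquad\sum_{i,p}\mathbb E\|U_{ip}\|^2\le\frac{\kappa L^2d}{nm}.$$

These two bounds add up to $s^2:=b^2dQ/n$. By Lemma A.2,

$$\|\tilde g-\hat g\|\le3bt\sqrt{dQ/n}=\frac{\lambda\sqrt Q}{2b}\tag{8}$$

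with probability at least $1-2e^{-t}$, conditionally and hence unconditionally. For $t=\log(6/\eta)$, the bounds (6), (7) and (8) thus hold together with probability at least $1-\eta$. We work on this event.

**Perturbation.** The minimizer of $J_v$ is characterized by $(\hat T+\lambda I)h=v$, so $(\hat T+\lambda I)\hat h=\hat g$. Applying $K_{x_i}/n$ to (1) and summing over $i$ gives

$$(\hat T+\lambda I)\tilde h=\tilde g.\tag{9}$$

As $\hat T$ is positive, $w:=\tilde h-\hat h$ satisfies $\lambda\|w\|^2\le\langle w,\tilde g-\hat g\rangle$. By (8), $\langle w,Tw\rangle\le b^2\|w\|^2\le Q/4$. Since $\mathcal E\ge0$, the parallelogram identity now gives

$$\mathcal E(\tilde h)\le\mathcal E(\hat h+w)+\mathcal E(\hat h-w)=2\mathcal E(\hat h)+2\langle w,Tw\rangle\le2\mathcal E(\hat h)+\frac Q2.\tag{10}$$

**Constants.** The atoms have unit norm and $\Theta$ has measure one, so $C_\phi\ge1$ and $M\ge1$. Hence $L^2/C_\phi^2\le LC$, and by the arithmetic–geometric mean inequality,

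$$Q\le\frac{LC}m+\frac{C^2}{nm^2}\le\frac{L^2}{2\sqrt{dn}}+\frac{3C^2\sqrt{dn}}{2m^2}.$$

Inserting this and (7) into (10) proves (4), because $t\ge1$. Inequality (5) follows, since $B_0\ge L^2$, $B_2\ge C^2\sqrt d$ and $B_3\ge0$. $\square$

### B.3 Proof of Proposition 3.3

We work on the event of Section B.2. Since $M\ge1$, we have $Q\le2C^2/m$. By (6) and (8),

$$\|\tilde g-g\|^2\le2\|\hat g-g\|^2+2\|\tilde g-\hat g\|^2\le\frac{18b^2t^2}n\Big(L^2+\frac{2dC^2}m\Big).$$

By (9), $\tilde h$ minimizes $J_{\tilde g}$. Lemma A.1 with $v=\tilde g$, $h=h_*$ and $\lambda=6b^2t\sqrt{d/n}$ gives the stated bound. $\square$
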